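# Moment-dependent robust linear optimization with independent bounded data: sharp dimension-free bounds and applications to inventory control

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper considers linear programs whose constraint coefficients are independent bounded random variables. We determine how much is lost when the first $k\ge2$ moments of each coefficient are known exactly but its distribution is not. Let $\Delta$ be the largest deviation that a single coefficient can cause in a constraint, and let $\epsilon\le1/4$ be the allowed violation probability. In the worst case, the extra safety margin is of order exactly $\Delta(1+\log(1/\epsilon)/k)$, and an explicit convex robust formulation attains this order. If the fully informed decision maker is held to probability $\epsilon/2$, the order is exactly $\Delta\log(1/\epsilon)/k$. The constants depend neither on the number of coefficients nor on their distributions. The second result follows from our main theorem: two sums of independent variables bounded by $\Delta$, whose terms share $k\ge2$ moments, can be coupled with an error of order $\Delta/k$ and exponential tails, however many terms they have. We apply the results to inventory control with quality of service constraints.

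**Keywords** Robust optimization, Chance constraints, Moment problem, Coupling, Inventory control.

## 1 Introduction

A solution of a linear programming (LP) problem with uncertain data is protected by leaving a safety margin in each constraint. Soyster [Soy73] chose the margin to cover the worst case. Ben-Tal and Nemirovski [BTN00] and Bertsimas and Sim [BS04] showed that a much smaller margin suffices when the coefficients are independent and a small violation probability is acceptable. Their margins use only the ranges and the symmetry of the coefficients.

Kang, Brisimi and Paschalidis [KBP15] reduced the margin further by using distributional information, and called the gain the *estimation discount on the price of robustness*. Some of their bounds use the full distributions, and others use one or two moments. It is natural to ask how much of the largest possible discount a given number of moments can deliver.

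The benchmark for this question is the exact chance constraint with known distributions. The bounds of [KBP15] are of Chernoff type, as are the Bernstein approximation [NS06] and the higher-moment inequalities of [Lig20]. With $n$ comparable coefficients, the margins given by such bounds exceed the benchmark by an amount of order $\sqrt n$, even under full information. Indeed, [KBP15] observed violation probabilities near $0.007$ where $0.05$ was allowed, and asked how their bound could be improved.

We answer both questions, up to absolute constants, for arbitrary independent bounded coefficients. Let $\Delta$ be the largest deviation that *one* coefficient can cause in a constraint, let $k\ge2$, and let $\epsilon\le1/2$. We establish the following.

(*i*) Two sums whose terms share their first $k$ moments have copies $S^*,T^*$ with
$$\mathbf E\exp\big(ck|S^*-T^*|/\Delta\big)\le2,$$
where $c>0$ is absolute (Theorem 3). Thus $k$ moments determine the whole sum as accurately as they determine a single term in the worst case.

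(*ii*) After a change of its exponent, the Chernoff margin is within $O(\Delta)$ of the exact margin, uniformly in $\epsilon$ (Theorem 1). This gives a convex formulation that uses only $k$ moments, guarantees violation probability at most $\epsilon$, and exceeds the exact margin by $O(\Delta(1+\log(1/\epsilon)/k))$ (Theorem 2).

(*iii*) For $\epsilon\le1/4$, no method based on $k$ moments can improve the resulting orders (Theorem 4).

Two boundary cases of (*i*) are closely related to known results. For a single variable, $k$ equal moments imply Wasserstein distance $O(\Delta/k)$ by polynomial approximation; see Kong and Valiant [KV17]. Applying this term by term gives an error that grows with $n$. For $k=2$, errors of order $\Delta$ with exponential tails follow from Gaussian approximation, as in Zaitsev [Zai87] and Rio [Rio09]. Those errors do not decrease with $k$.

Edgeworth-type transport bounds [Bob18] do exploit higher moments, but they need smoothness and their constants depend on the distribution. Dimension-free moment matching is also known for sums of indicators [DP15]. To our knowledge, no earlier bound tends to zero with $k$ uniformly in both $n$ and the distributions.

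The approximation behind (*ii*) is classical, and Zubkov and Serov [ZS13] proved that it is accurate to one lattice step for the binomial law. Our proof uses the standard combination of exponential tilting and the Berry–Esseen theorem; see [Tal95, FGL15] for related refinements of the Chernoff bound. Variance-based Gaussian margins appear in [AM22] with finite-sample corrections, and in [BMHD26] as an asymptotic approximation.

Section 2 proves the results for the general LP problem. Section 3 applies them to the inventory control problem of [KBP15], and Section 4 concludes.

**Notational Conventions:** Vectors are in boldface and a prime on a vector denotes transposition. $C$ and $c$ denote positive absolute constants that may change from line to line, while numbered constants are fixed. $Z$ is a standard normal variable and $\bar\Phi(u)=\mathbf P[Z>u]$. We write $u_+=\max(u,0)$, $u_-=(-u)_+$, and $\mathbf E[X;A]=\mathbf E[X1_A]$. For $0<\epsilon<1$,
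$$q_\epsilon(X)=\min\{t\mid \mathbf P[X>t]\le\epsilon\}.$$

## 2 Robust Linear Optimization with Moment Information

### 2.1 Problem Setting

Consider the chance constrained problem
$$z(\epsilon,\mathbf b)=\max\big\{\mathbf c'\mathbf x\ \big|\ \mathbf P[\mathbf a_i'\mathbf x>b_i]\le\epsilon,\ i=1,\dots,m;\ \ \mathbf l\le\mathbf x\le\mathbf u\big\},\tag{1}$$
where $a_{ij}=\bar a_{ij}+\hat a_{ij}\eta_{ij}$ and $\hat a_{ij}\ge0$. Infeasible problems have value $-\infty$. The following assumption is in force throughout.

**Assumption A** *In each row, the variables $\eta_{ij}$ are independent, have mean zero, and take values in $[-1,1]$.*

We do not assume symmetry, densities, or lower bounds on the variances.

Fix a row, drop the index $i$, and put $w_j=\hat a_jx_j$, so that $\Delta=\|\mathbf w\|_\infty$. The constraint in (1) reads
$$\bar{\mathbf a}'\mathbf x+q_\epsilon(\mathbf w'\boldsymbol\eta)\le b.$$
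Let $\mathscr M_k$ be the set of random vectors $\boldsymbol\xi$ with independent components in $[-1,1]$ such that $\mathbf E\xi_j^r=\mathbf E\eta_j^r$ for all $j$ and $r\le k$. The smallest margin that can be justified from these moments is
$$q^k_\epsilon(\mathbf w)=\sup_{\boldsymbol\xi\in\mathscr M_k}q_\epsilon(\mathbf w'\boldsymbol\xi).$$
Let $z_k(\epsilon,\mathbf b)$ be the value of (1) with this margin in every row. Then $z-z_k$ is the part of the estimation discount that $k$ moments cannot deliver.

### 2.2 A Distribution-Dependent Bound

Let $S=\sum_jX_j$, where the $X_j$ are independent, have mean zero, and satisfy $|X_j|\le\Delta$. Define
$$\Lambda(\theta)=\log\mathbf Ee^{\theta S},\qquad\rho(\alpha)=\inf_{\theta>0}\frac{\alpha+\Lambda(\theta)}{\theta}.$$
The solution-dependent bounds of [KBP15] correspond to the margin $\rho(\log(1/\epsilon))$. For $\epsilon\le1/2$ we replace the exponent by
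$$\alpha_\epsilon=\tfrac12\big(\bar\Phi^{-1}(\epsilon)\big)^2\le\log(1/\epsilon).$$

**Theorem 1** *There is an absolute constant $C_0$ such that, for every such sum and every $0<\epsilon\le1/2$,*
$$|q_\epsilon(S)-\rho(\alpha_\epsilon)|\le C_0\Delta.$$

**Proof:** We may assume $\Delta=1$ and $\mathbf{Var}(S)>0$. For $\lambda\ge0$, let $\mathbf P_\lambda$ have density $e^{\lambda S-\Lambda(\lambda)}$ with respect to $\mathbf P$. Under $\mathbf P_\lambda$ the $X_j$ remain independent, and $S$ has mean $\mu_\lambda=\Lambda'(\lambda)$ and variance $\sigma_\lambda^2=\Lambda''(\lambda)$. The centered terms are bounded by $2$, so $|\Lambda'''|\le2\Lambda''$. Hence
$$e^{-|\lambda-u|}\le\sigma_u/\sigma_\lambda\le e^{|\lambda-u|}.\tag{2}$$

Put
$$I(\lambda)=\lambda\mu_\lambda-\Lambda(\lambda)=\int_0^\lambda u\sigma_u^2\,du.$$
This function increases continuously from $0$ to $I(\infty)=-\log\mathbf P[S=\mu_\infty]$, where $\mu_\infty$ is the essential supremum of $S$. The derivative of $(\alpha+\Lambda(\theta))/\theta$ is $(I(\theta)-\alpha)/\theta^2$. Therefore $\rho(I(\lambda))=\mu_\lambda$, and $\rho(\alpha)=\mu_\infty$ when $\alpha\ge I(\infty)$.

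If $\alpha_\epsilon\ge I(\infty)$, then $\mathbf P[S=\mu_\infty]\ge e^{-\alpha_\epsilon}>\epsilon$, so $q_\epsilon(S)=\rho(\alpha_\epsilon)$. Otherwise choose $\lambda$ with $I(\lambda)=\alpha_\epsilon$. Write $\sigma=\sigma_\lambda$, $W=S-\mu_\lambda$ and $r=\sqrt{2I(\lambda)}$. By (2),
$$e^{-\lambda}\lambda\sigma\le r\le e^\lambda\lambda\sigma.\tag{3}$$
Define
$$J(d)=\mathbf E_\lambda[e^{-\lambda W};W>d],\qquad\Theta(u)=\mathbf E[e^{-uZ};Z>0]=e^{u^2/2}\bar\Phi(u).$$
Then $\mathbf P[S>\mu_\lambda+d]=e^{-I(\lambda)}J(d)$ and $\epsilon=e^{-I(\lambda)}\Theta(r)$. It suffices to prove
$$J(d)\le\Theta(r)<J(-d)\tag{4}$$
for an absolute constant $d$. Since $J$ is nonincreasing, different cases may use different constants.

For $u\geq 0$, the function $\Theta$ is decreasing, $c/(1+u)\le\Theta(u)\le\min(1/2,1/u)$, and $|\Theta'(u)|\le1/u^2$. The Berry–Esseen theorem holds with constant less than one [She10], so the distribution functions of $W$ under $\mathbf P_\lambda$ and of $\sigma Z$ differ by at most $2/\sigma$. With $J_0(d)=\mathbf E[e^{-\lambda\sigma Z};\sigma Z>d]$, integration by parts gives
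$$|J(d)-J_0(d)|\le4e^{-\lambda d}/\sigma,\qquad d\in\mathbb R.\tag{5}$$
Set $d_0=400$ and $d_1=2000$.

*Both inequalities when $\sigma\ge d_0$ and $\lambda\le1/d_0$.* We have $J_0(0)=\Theta(\lambda\sigma)$. By (3) and the bound on $\Theta'$,
$$|\Theta(r)-J_0(0)|\le2e^2/\sigma\le15/\sigma.$$
For $|y|\le d_0$, the density of $\sigma Z$ at $y$ is at least $0.24/\sigma$, and $e^{-\lambda y}\ge1/e$. Hence both $J_0(0)-J_0(d_0)$ and $J_0(-d_0)-J_0(0)$ exceed $33/\sigma$. The error in (5) at $\pm d_0$ is at most $11/\sigma$. This proves (4) with $d=d_0$.

*The left inequality in the remaining cases.* If $\lambda\le1/d_0$ and $\sigma<d_0$, then $r\le e$. Chebyshev's inequality gives $J(d)\le d_0^2/d^2\le\Theta(e)$ for a large constant $d$.

If $\lambda>1/d_0$, combine $J(d)\le e^{-\lambda d}$ and $J_0(d)\le e^{-\lambda d}/(\lambda\sigma)$ with (5) and (3) to obtain
$$J(d)\le\frac{Ce^{-\lambda d}}{1+\sigma},\qquad\Theta(r)\ge\frac{ce^{-2\lambda}}{1+\sigma}.$$
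Again a large constant $d$ suffices.

*The right inequality in the remaining cases.* If $\lambda>1/d_0$ and $\sigma\ge d_1$, the Berry–Esseen bound and (3) give
$$J(-d_1)\ge e^\lambda\mathbf P_\lambda[-d_1<W\le-1]\ge e^\lambda\frac{0.24(d_1-1)-4}{\sigma}>\frac{d_0e^\lambda}{\sigma}\ge\frac1r\ge\Theta(r).$$

Finally let $\sigma<d_1$. Since $\mathbf E_\lambda W^4\le3\sigma^4+4\sigma^2$, Hölder's inequality gives
$$\mathbf E_\lambda W_+=\tfrac12\mathbf E_\lambda|W|\ge\frac{\sigma^3}{2(\mathbf E_\lambda W^4)^{1/2}}\ge c\sigma^2.$$
Thus $\kappa=\mathbf E_\lambda[|W|;W\le-d]/\mathbf E_\lambda W_+$ is at most $C/d$. Take $d$ large, and let $g$ equal $0$ on $\{W\le-d\}$, $1$ on $\{-d<W\le0\}$, and $1-\kappa$ on $\{W>0\}$. Then $\mathbf E_\lambda[gW]=0$. By Jensen's inequality,
$$J(-d)\ge\mathbf E_\lambda[ge^{-\lambda W}]\ge\mathbf E_\lambda g\ge1-\kappa-\sigma^2/d^2>\tfrac12\ge\Theta(r).\qquad\square$$

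Theorem 1 says that, up to a bounded shift, a Chernoff bound of $0.05$ corresponds to a true probability of $\bar\Phi(\sqrt{2\log20})\approx0.0072$. This is consistent with the averages $0.0071$, $0.0066$ and $0.0063$ in [KBP15, Table 6].

### 2.3 A Moment-Dependent Robust Formulation

Let $\Lambda_j^k(s)=\sup_{\boldsymbol\xi\in\mathscr M_k}\log\mathbf Ee^{s\xi_j}$, and define the margin
$$R^k_\epsilon(\mathbf w)=\inf_{\theta>0}\frac{\alpha_\epsilon+\sum_j\Lambda^k_j(\theta w_j)}{\theta}+C_0\|\mathbf w\|_\infty.\tag{6}$$
The functions $\Lambda_j^k$ are explicit. By the Markov–Krein theorem [KS66], one distribution with at most $(k+3)/2$ atoms attains the supremum for all $s>0$, and one such distribution attains it for all $s<0$. For $k=2$ this is the inequality of Bennett used in [KBP15].

**Theorem 2** *Let $k\ge2$ and $0<\epsilon\le1/2$. The function $R^k_\epsilon$ is convex, and for all $\mathbf w$,*
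$$q_\epsilon(\mathbf w'\boldsymbol\eta)\le q^k_\epsilon(\mathbf w)\le R^k_\epsilon(\mathbf w)\le q_\epsilon(\mathbf w'\boldsymbol\eta)+C\Big(1+\frac{\log(1/\epsilon)}k\Big)\|\mathbf w\|_\infty.$$

**Proof:** Each $\Lambda_j^k$ is convex. The fraction in (6) is therefore jointly convex in $(\mathbf w,1/\theta)$, and partial minimization preserves convexity. The first inequality holds because $\boldsymbol\eta\in\mathscr M_k$. The second follows from Theorem 1 applied to each $\mathbf w'\boldsymbol\xi$.

For the third, normalize $\|\mathbf w\|_\infty=1$ and use the notation of the preceding proof for $S=\mathbf w'\boldsymbol\eta$. Put $V=\mathbf{Var}(S)$ and $\alpha=\alpha_\epsilon$. By Theorem 1, it is enough to bound the infimum in (6) by $\rho(\alpha)+C\alpha/k$. If $V=0$ or $\alpha=0$, this infimum and $\rho(\alpha)$ are both zero, so assume that $V$ and $\alpha$ are positive.

Taylor's formula and the equality of moments give, for $\lambda>0$,
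$$|\mathbf Ee^{\lambda w_j\xi_j}-\mathbf Ee^{\lambda w_j\eta_j}|\le2\,\mathbf{Var}(w_j\eta_j)\frac{e^\lambda\lambda^{k+1}}{(k+1)!}.$$
Since $\mathbf Ee^{\lambda w_j\eta_j}\ge1$, we obtain for $0<\lambda\le k/8$
$$\sum_j\Lambda_j^k(\lambda w_j)-\Lambda(\lambda)\le2V\frac{e^\lambda\lambda^{k+1}}{(k+1)!}\le\frac{C\lambda}{k}V\min(\lambda,1)^2.\tag{7}$$
The last step uses $k\ge2$ when $\lambda\le1$, and $e^{k/8}(e/8)^{k+1}\le2^{-k}$ when $\lambda>1$.

Let $\lambda_*$ solve $I(\lambda_*)=\alpha$, with $\lambda_*=\infty$ if there is no solution. Take $\lambda=\min(\lambda_*,k/8)$. By (2),
$$\alpha\ge I(\lambda)\ge cV\min(\lambda,1)^2.$$
Hence (7) bounds the infimum in (6) by $(\alpha+\Lambda(\lambda))/\lambda+C\alpha/k$. If $\lambda=\lambda_*$, the first term is $\rho(\alpha)$. Otherwise it is at most $8\alpha/k+\mu_\lambda\le8\alpha/k+\rho(\alpha)$. $\square$

There is no such result for $k=1$. Comparing $\eta_j=0$ with random signs gives a gap of order $\sqrt n$ for fixed $\epsilon<1/2$.

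### 2.4 A Coupling of Sums with Equal Moments

The error in Theorem 2 does not tend to zero with $k$. To get below $\Delta$ we must resolve the fine structure of the sum, which need not be Gaussian at that scale. For example, the sum may lie close to a lattice for very large $n$.

Call $S=\sum_jX_j$ and $T=\sum_jY_j$ *$k$-matched* if each sum has independent mean-zero terms, $|X_j|,|Y_j|\le\Delta$, and $\mathbf EX_j^r=\mathbf EY_j^r$ for all $j$ and $r\le k$. Let $U$ be uniform on $(0,1)$. Then $S^*=q_U(S)$ and $T^*=q_U(T)$ have the laws of $S$ and $T$.

**Theorem 3** *There is an absolute constant $c>0$ such that, for every $k\ge2$ and all $k$-matched sums,*
$$\mathbf E\exp\big(ck|S^*-T^*|/\Delta\big)\le2.$$
*Consequently, for $0<\delta<\epsilon<1$,*
$$q_\epsilon(T)\le q_{\epsilon-\delta}(S)+\frac{C\Delta}{k}\log\frac2\delta.\tag{8}$$

Terms with nonzero means are covered by centering, which at most doubles $\Delta$.

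We take $\Delta=1$ and write $\varphi_X(\omega)=\mathbf Ee^{i\omega X}$. The key step is the next lemma. It bounds the error caused by one term by a small multiple of the damping that the same term provides. This is why the errors do not accumulate.

**Lemma 1** *Let $k\ge50$, and let $X,Y\in[-1,1]$ have mean zero and the same first $k$ moments. For $|\omega|\le k/50$,*
$$|\varphi_X(\omega)-\varphi_Y(\omega)|\le e^{-k}\min(1,|\omega|)\big(1-|\varphi_X(\omega)|\big).$$

**Proof:** Let $h=|\varphi_X(\omega)-\varphi_Y(\omega)|$ and $\beta=1-|\varphi_X(\omega)|$. If $\tilde X$ is an independent copy of $X$, then
$$\beta\ge\tfrac12\big(1-|\varphi_X(\omega)|^2\big)=\tfrac12\mathbf E\big[1-\cos\omega(X-\tilde X)\big].\tag{9}$$

Suppose $|\omega|\le1$. Since $1-\cos u\ge u^2/3$ on $[-2,2]$, we have $\beta\ge\omega^2\mathbf{Var}(X)/3$. Taylor's formula gives $h\le2\mathbf{Var}(X)|\omega|^{k+1}/(k+1)!$, and the claim follows.

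Suppose $1<|\omega|\le k/50$. Write $\varphi_X(\omega)=|\varphi_X(\omega)|e^{i\psi}$ and put $g(y)=\sin^2((\omega y-\psi)/2)$. Then
$$\mathbf Eg(X)=\beta/2,\qquad\mathbf Eg(Y)\le(\beta+h)/2.\tag{10}$$
The zeros of $g$ have spacing $2\pi/|\omega|$. At most $|\omega|/\pi+2$ of them lie within distance $\pi/|\omega|$ of $[-1,1]$. List each of these twice, and add copies of $0$ to obtain $k+1$ nodes $y_0,\dots,y_k$. Let $P$ be the Hermite interpolation polynomial of $e^{i\omega y}$ at these nodes. It has degree at most $k$, and the Hermite–Genocchi formula gives
$$|e^{i\omega y}-P(y)|\le\frac{|\omega|^{k+1}}{(k+1)!}\prod_{l=0}^k|y-y_l|.$$

For $y\in[-1,1]$, every factor is at most $2+\pi<6$. A zero $y_*$ of $g$ nearest to $y$ occurs twice among the nodes, and $\omega^2(y-y_*)^2\le\pi^2g(y)$. Therefore $|e^{i\omega y}-P(y)|\le\gamma g(y)$, where
$$\gamma=\frac{\pi^2(6|\omega|)^{k-1}}{(k+1)!}\le\frac{\pi^2}{k(k+1)}\Big(\frac{6e}{50}\Big)^{k-1}\le\frac{e^{-k}}2.$$
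Here we used $k!\ge k(k/e)^{k-1}$. Since $\mathbf EP(X)=\mathbf EP(Y)$, (10) yields $h\le\gamma(\beta+h/2)$. Thus $h\le2\gamma\beta\le e^{-k}\beta$. $\square$

**Lemma 2** *Let $k\ge50$, let $S,T$ be $k$-matched with $\Delta=1$, and put $\sigma^2=\mathbf{Var}(S)$ and $\Omega=k/50$. Then*
$$\int_{-\Omega}^{\Omega}\frac{|\varphi_S(\omega)-\varphi_T(\omega)|}{|\omega|}\,d\omega\le\frac{Cke^{-k}}{1+\sigma}.$$

**Proof:** Put $\beta_j=1-|\varphi_{X_j}(\omega)|$ and $B(\omega)=\sum_j\beta_j$. By Lemma 1, both $|\varphi_{X_j}|$ and $|\varphi_{Y_j}|$ are at most $1-\beta_j/2$. Replacing the factors one at a time gives
$$\frac{|\varphi_S-\varphi_T|}{|\omega|}\le e^{-k}\sum_j\beta_j\prod_{l\ne j}(1-\beta_l/2)\le2e^{-k}Be^{-B/2}\le Ce^{-k}e^{-B/4}.$$
This proves the lemma when $\sigma\le1$.

For $\sigma>1$ we use Esseen's argument [Ess66]. Let $\nu_j$ be the law of $X_j-\tilde X_j$. Then $\nu(dy)=y^2\sum_j\nu_j(dy)/(2\sigma^2)$ is a probability measure on $[-2,2]\setminus\{0\}$. By (9) and Jensen's inequality,
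$$e^{-B(\omega)/4}\le\int\exp\Big(-\frac{\sigma^2(1-\cos\omega y)}{4y^2}\Big)\nu(dy).$$
For fixed $y$, the integrand has period $2\pi/|y|\ge\pi$ in $\omega$. Its integral over one period is at most $C/\sigma$, because $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$. At most $Ck$ periods cover $[-\Omega,\Omega]$, and the lemma follows. $\square$

We also need a standard smoothing kernel of Jackson type. Its properties are verified in Appendix A.

**Lemma 3** *Let $\Omega>0$, let $p\ge2$ be an integer, and put $\tau=8p/\Omega$. There is a random variable $\zeta$ with a density such that $\varphi_\zeta$ vanishes outside $[-\Omega,\Omega]$ and*
$$\mathbf P[|\zeta|>\tau]\le e^{-2p},\qquad\mathbf E(|\zeta|-\tau)_+\le\tau e^{-2p}.$$

**Proof of Theorem 3:** Let $D=|S^*-T^*|$. We will show that
$$\mathbf P[D>s]\le Ce^{-cks},\qquad s\ge0.\tag{11}$$
Integrating (11) gives the first assertion with a smaller $c$. Markov's inequality and a union bound then give (8).

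*Large distances.* Theorem 2, applied in both directions, gives $|q_u(S)-q_u(T)|\le C(1+\log(1/u)/k)$ for $u\le1/2$. It also applies to $-S$ and $-T$, and $q_u(S)=-q_{1-u}(-S)$ for all but countably many $u$. Hence, almost surely,
$$D\le C_1(1+E/k),$$
where $E=-\log(2\min(U,1-U))$ is a standard exponential variable. This proves $\mathbf ED^2\le C$. It also proves (11) when $s\ge2C_1$ or $k<50$. The range $s<2400/k$ is covered by enlarging $C$.

*Small distances.* Let $k\ge50$ and $2400/k\le s\le2C_1$. Take $\zeta$ from Lemma 3, independent of $U$, with $\Omega=k/50$ and $p=\lfloor ks/1200\rfloor$. Then $800/k\le\tau\le s/3$ and $\mathbf E|\zeta|\le C$. Put
$$G(t)=\mathbf P[T^*+\zeta>t]-\mathbf P[S^*+\zeta>t].$$
Fourier inversion and Lemma 2 give $\sup_t|G(t)|\le Cke^{-k}/(1+\sigma)$.

Let $M=(1+\sigma)e^{k/2}$, and let $A$ be the event that one of $|S^*|,|T^*|,|\zeta|$ exceeds $M$. The inequalities of Chebyshev and Markov give $\mathbf P[A]\le Ce^{-k/2}$. The interval between $S^*+\zeta$ and $T^*+\zeta$ has length $D$, and outside $A$ it lies in $[-2M,2M]$. Therefore
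$$\int|G(t)|\,dt\le4M\sup|G|+\mathbf E[D;A]\le Cke^{-k/2}+\big(\mathbf ED^2\,\mathbf P[A]\big)^{1/2}\le Ce^{-k/4}.$$

We use two standard facts on couplings of real variables [Vil03]. First, $\int|G|$ is the least expected distance between copies of the two smoothed sums. Gluing such a coupling to the pairs $(S,\zeta)$ and $(T,\tilde\zeta)$, where $\tilde\zeta$ has the law of $\zeta$, gives a coupling of $S$ and $T$ with
$$\mathbf E(|S-T|-2\tau)_+\le2\,\mathbf E(|\zeta|-\tau)_++\int|G|\le2\tau e^{-2p}+Ce^{-k/4}.$$
Second, the quantile coupling minimizes the expectation of every convex function of $S-T$. The same bound therefore holds for $\mathbf E(D-2\tau)_+$. Since $s\ge3\tau$,
$$\mathbf P[D>s]\le\tau^{-1}\mathbf E(D-2\tau)_+\le2e^{-2p}+Cke^{-k/4}.$$
Because $s\le2C_1$, this is at most $Ce^{-cks}$. $\square$

Inequality (8) can be used without solving a moment problem. Choose any $\boldsymbol\xi\in\mathscr M_k$, for instance the Gauss quadrature rules of the coefficients, and let $0<\delta<\epsilon/2$. With $s=C\|\mathbf w\|_\infty\log(2/\delta)/k$, two applications of (8) give
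$$q_\epsilon^k(\mathbf w)\le q_{\epsilon-\delta}(\mathbf w'\boldsymbol\xi)+s\le q_{\epsilon-2\delta}(\mathbf w'\boldsymbol\eta)+2s.$$
Unlike (6), the middle expression need not be convex in $\mathbf w$.

### 2.5 The Estimation Discount of $k$ Moments

We now show that both bounds have the right order.

**Theorem 4** *Let $k\ge2$, $0<\epsilon\le1/4$ and $L=\log(1/\epsilon)$. Take the suprema below over all $n$, all $\boldsymbol\eta$ satisfying Assumption A, and all $\mathbf w$ with $\|\mathbf w\|_\infty=1$. Then*

*(a)* $\ c(1+L/k)\le\sup\big\{q^k_\epsilon(\mathbf w)-q_\epsilon(\mathbf w'\boldsymbol\eta)\big\}\le C(1+L/k)$;

*(b)* $\ cL/k\le\sup\big\{q^k_\epsilon(\mathbf w)-q_{\epsilon/2}(\mathbf w'\boldsymbol\eta)\big\}\le CL/k$.

**Proof:** The upper bounds follow from Theorem 2 and from (8) with $\delta=\epsilon/2$.

For the lower bounds we construct variables $X,Y\in[-1,1]$ with the same first $k$ moments, and take all weights equal to one. Subtracting the common mean and dividing by two puts these variables under Assumption A. This only halves the differences of quantiles.

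For $s>0$, let $\ell_0,\dots,\ell_{r-1}$ be the Lagrange polynomials of the nodes $y_i=-is/r$, $0\le i<r$. Then
$$\sum_i|\ell_i(s)|\le\sum_i\frac{(2r)^{r-1}}{i!\,(r-1-i)!}=\frac{(4r)^{r-1}}{(r-1)!}\le11^{r-1}.\tag{12}$$

*Both parts when $L\ge3k$.* Take $s=1$ and $r=k+1$. Consider the measure with masses $\ell_i(1)_+$ at the nodes, and the measure with masses $\ell_i(1)_-$ at the nodes and unit mass at $1$. They integrate every polynomial of degree at most $k$ equally, and their common total mass is at most $11^k$. After normalization they define $X\le0$ and $Y$ with $\mathbf P[Y=1]\ge11^{-k}$.

Use $n=\lfloor L/(3k)\rfloor\ge1$ independent copies of each. Then $S\le0$, while $\mathbf P[T=n]\ge11^{-kn}>\epsilon$. Hence $q_\epsilon(T)=n\ge c(1+L/k)$, which proves both lower bounds.

*Part (a) when $L<3k$.* Let $X$ have density $2(1-\epsilon)$ on $[-1,-1/2]$ and $2\epsilon$ on $[1/2,1]$. On the union of these intervals, let $g$ be the component of $1_{[1/2,1]}$ that is $L^2$-orthogonal to the polynomials of degree at most $k$. It is bounded and nonzero, and $\int_{1/2}^1g=\|g\|_2^2>0$.

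Adding a small positive multiple of $g$ to the density defines $Y$ with the same moments and $\mathbf P[Y>1/2]>\epsilon$. Thus $q_\epsilon(Y)-q_\epsilon(X)\ge1$.

*Part (b) when $L<3k$.* Let $r$ be the largest integer in $[1,k]$ with $2\epsilon\,11^{r-1}\le1/2$. Then $r\ge cL$. Put $s=c_1r/k$, where $c_1\le1/2$ is a small constant chosen below. It suffices to find $X,Y$ with equal moments such that
$$\mathbf P[X>0]\le\epsilon/2,\qquad\mathbf P[Y=s]\ge3\epsilon/2,$$
because then $q_\epsilon(Y)-q_{\epsilon/2}(X)\ge s$.

The moment vectors of laws satisfying each of these conditions form a compact convex set. Suppose the two sets are disjoint. They are then strictly separated by a polynomial $Q$ of degree at most $k$. After normalizing $\min_{[-1,1]}Q=0$, the separation reads
$$\Big(1-\frac\epsilon2\Big)\max_{[-1,0]}Q+\frac\epsilon2\max_{[-1,1]}Q<\frac{3\epsilon}2Q(s).$$
Scale so that $Q(s)=1$. Then $0\le Q\le3$ on $[-1,1]$, and $Q\le2\epsilon$ on $[-1,0]$.

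Bernstein's growth estimate states that $|Q(y)|\le3|y+\sqrt{y^2-1}|^k$ for complex $y$, with the branch of modulus at least one. It gives $|Q|\le3e^{Ck\varrho}$ within distance $\varrho\le1/4$ of $[-1/2,1/2]$. Cauchy's estimate with $\varrho=r/(4k)$ then gives $|Q^{(r)}|/r!\le3(Ck/r)^r$ on that interval. By (12) and the Lagrange remainder formula,
$$1=Q(s)\le2\epsilon\,11^{r-1}+3(Ck/r)^r(2s)^r\le\tfrac12+3(2Cc_1)^r.$$
This is false for a sufficiently small absolute $c_1$, so the two sets intersect. $\square$

Part (b) also shows that the rate $1/k$ in Theorem 3 is optimal.

To express the results in terms of objective values, let $z_k^R(\epsilon,\mathbf b)$ be the value of the convex problem obtained by using the margin (6) in every row. Let $\boldsymbol\Delta$ have components $\Delta_i=\max_j\hat a_{ij}\max(|l_j|,|u_j|)$. Theorem 2 and (8) give inclusions between the feasible sets, and hence the following corollary.

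**Corollary 1** *For $k\ge2$ and $0<\delta<\epsilon\le1/2$,*
$$z\Big(\epsilon,\ \mathbf b-C\Big(1+\frac{\log(1/\epsilon)}k\Big)\boldsymbol\Delta\Big)\le z_k^R(\epsilon,\mathbf b)\le z_k(\epsilon,\mathbf b)\le z(\epsilon,\mathbf b),$$
$$z\Big(\epsilon-\delta,\ \mathbf b-\frac{C\log(2/\delta)}k\boldsymbol\Delta\Big)\le z_k(\epsilon,\mathbf b).$$

The same inequalities hold if integrality or other deterministic constraints are added to all the problems.

## 3 An Inventory Control Problem with Quality of Service Constraints

### 3.1 Problem Setting

We take the strategic model of [KBP15], in which the orders for periods $1,\dots,N$ are fixed in advance and unmet demand is backlogged. The demands are $d_t=\bar d_t+\hat d_t\eta_t$, where $\bar d_t>\hat d_t>0$ and $\boldsymbol\eta$ satisfies Assumption A. Put
$$\Delta=\max_t\hat d_t,\qquad m_t=\sum_{j\le t}\bar d_j,\qquad\mathbf w^t=(\hat d_1,\dots,\hat d_t,0,\dots,0).$$

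A *plan* is a sequence $y_0\le y_1\le\dots\le y_N$, where $y_0$ is the given initial inventory and $y_t-y_{t-1}$ is the order in period $t$. With unit ordering cost $c_o\ge0$ and holding cost $c_h\ge0$, the expected value of the objective in [KBP15] is
$$c_o(y_N-y_0)+c_h\sum_{t=1}^N(y_t-m_t).$$
The quality of service (QoS) constraints are
$$\mathbf P[d_1+\dots+d_t>y_t]\le\epsilon,\qquad t=1,\dots,N.\tag{13}$$

### 3.2 Moment-Dependent Ordering Plans

Margins $M_1,\dots,M_N$ determine the plan
$$y_t=\max\Big\{y_0,\ \max_{j\le t}(m_j+M_j)\Big\}.\tag{14}$$
The choice $M_t=q_\epsilon((\mathbf w^t)'\boldsymbol\eta)$ gives the componentwise smallest plan satisfying (13). This plan, denoted by $\mathbf y^*(\epsilon)$, is optimal under full information.

**Proposition 1** *Let $k\ge2$ and $0<\delta<\epsilon\le1/2$. The two plans below satisfy (13) for every law in $\mathscr M_k$.*

*(a) The plan with $M_t=R^k_\epsilon(\mathbf w^t)$ has $y_t\le y_t^*(\epsilon)+C\Delta(1+\log(1/\epsilon)/k)$ for all $t$.*

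*(b) The plan with $M_t=q^k_\epsilon(\mathbf w^t)$ has $y_t\le y_t^*(\epsilon-\delta)+C\Delta\log(2/\delta)/k$ for all $t$.*

**Proof:** Apply Theorem 2 and (8) to each $\mathbf w^t$. Raising every margin by at most $s$ raises every $y_t$ in (14) by at most $s$. $\square$

The extra stock thus does not grow with the horizon, and the extra expected cost is at most $c_o+Nc_h$ times the stated bounds.

For comparison, consider identically distributed demands with variance $\sigma^2>0$ and a fixed $\epsilon<1/2$. The Chernoff margin in period $t$ exceeds the exact one by
$$\big(\sqrt{2\log(1/\epsilon)}-\bar\Phi^{-1}(\epsilon)+o(1)\big)\sigma\sqrt t.$$
When $c_h>0$, its extra cost is of order $N^{3/2}$.

One may also require that no stockout occur during the entire horizon. The rate $1/k$ persists, with logarithmic factors that we do not claim to be sharp. The proof is in Appendix B.

**Proposition 2** *Let $k\ge2$ and $0<\delta\le1/2$. Suppose that, under one law in $\mathscr M_k$, a plan avoids all stockouts with probability at least $1-\epsilon$. Increase its first order by $C\Delta\log^3(2N/\delta)/k$. The new plan avoids all stockouts with probability at least $1-\epsilon-\delta$ under every law in $\mathscr M_k$.*

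## 4 Conclusion

For independent bounded coefficients, we determined the worst-case order of the safety margin that is lost by knowing $k\ge2$ moments in place of the distributions. The loss is measured by the range of one coefficient, regardless of how many the constraint contains. A convex formulation achieves the optimal order at the prescribed violation probability. If a fixed small change in that probability is allowed, the loss tends to zero at rate $1/k$.

The results have two limitations. The moments are assumed to be exact, so sampling error must be accounted for separately. The constants are also large and have not been optimized, so (6) need not improve on the Chernoff margin for small instances.

## Appendix

### A Proof of Lemma 3

**Proof:** Let $V$ have density proportional to $(\sin v/v)^{2p}$. Its characteristic function vanishes outside $[-2p,2p]$. The normalizing integral is at least $2(\sin1)^{2p}$, so the density is at most $\frac12(|v|\sin1)^{-2p}$. Since $4\sin1>3.36$ and $p\ge2$,
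$$\mathbf P[|V|>4]\le\frac{4(4\sin1)^{-2p}}{2p-1}\le e^{-2p},\qquad\mathbf E(|V|-4)_+\le\frac{16(4\sin1)^{-2p}}{(2p-1)(2p-2)}\le4e^{-2p}.$$
Take $\zeta=2pV/\Omega$. $\square$

### B Proof of Proposition 2

**Proof:** Let $\Delta=1$ and $\ell=\log(2N/\delta)$. Let $X_j$ and $Y_j$ be the centered demands under two laws in $\mathscr M_k$. It suffices to couple the two sequences so that
$$\mathbf P\Big[\max_t\Big|\sum_{j\le t}(X_j-Y_j)\Big|>C\ell^3/k\Big]\le\delta.\tag{15}$$

Suppose $k<\ell$. By Sakhanenko's theorem [Sak84], independent mean-zero variables $X_j\in[-1,1]$ can be coupled with independent centered Gaussian variables $G_j$ of the same variances so that
$$\mathbf E\exp\Big(c\max_t\Big|\sum_{j\le t}(X_j-G_j)\Big|\Big)\le1+N.$$
Couple both sequences to the same Gaussian sequence. With probability at least $1-\delta$, the error is at most $C\ell\le C\ell^3/k$.

Suppose $k\ge\ell$. We add noise on dyadic intervals, a device used for partial sums in [DNPR10]. Let $H=\lceil\log_2N\rceil+1$. The set $\{1,\dots,2^{H-1}\}$ has at most $4N$ dyadic intervals, and each point lies in $H$ of them. Write $\{j,\dots,2^{H-1}\}$ as a disjoint union of at most $H$ dyadic intervals, and let $\mathbf e_j$ be the indicator vector of this family.

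Let $\boldsymbol\zeta$ have one independent component for each dyadic interval, drawn from Lemma 3 with $\Omega=k/(10H)$ and $p=\lceil\ell\rceil+1$. Let $\tilde{\boldsymbol\zeta}$ have the same law. With each noise vector independent of the corresponding demands, put
$$\mathbf v=\boldsymbol\zeta+\sum_jX_j\mathbf e_j,\qquad\tilde{\mathbf v}=\tilde{\boldsymbol\zeta}+\sum_jY_j\mathbf e_j.$$

Bernstein's inequality states that $\|f^{(r)}\|_1\le\Omega^r\|f\|_1$ when the Fourier transform of $f\in L^1$ vanishes outside $[-\Omega,\Omega]$. Hence the $(k+1)$st derivative of the density of $\boldsymbol\zeta$ in direction $\mathbf e_j$ has $L^1$ norm at most $(H\Omega)^{k+1}$. By Taylor's formula, replacing $X_j$ with $Y_j$ changes the law of $\mathbf v$ in total variation by at most
$$\frac{(k/10)^{k+1}}{(k+1)!}\le e^{-k}.$$

We can therefore couple $\mathbf v$ and $\tilde{\mathbf v}$ to be equal except with probability $Ne^{-k}\le\delta/2$, and extend this coupling to the demands and noises. Except with probability $8Ne^{-2p}\le\delta/2$, all noise components have absolute value at most $\tau=80pH/k$.

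Summing the components of $\mathbf v$ over the intervals containing $t$ gives $\sum_{j\le t}X_j$ plus $H$ noise terms, and likewise for $\tilde{\mathbf v}$. Outside the two exceptional events, the maximum in (15) is thus at most $2H\tau\le C\ell^3/k$. $\square$

## References

[AM22] M. Austern and L. Mackey, *Efficient concentration with Gaussian approximation*, arXiv:2208.09922.

[BMHD26] D. Bertsimas, D. de Moor, D. den Hertog, and F. Donnini, *Decision-weighted limit theorems: Less conservative robust optimization*, arXiv:2611.21944.

[Bob18] S. G. Bobkov, *Berry–Esseen bounds and Edgeworth expansions in the central limit theorem for transport distances*, Probab. Theory Related Fields **170** (2018), 229–262.

[BS04] D. Bertsimas and M. Sim, *The price of robustness*, Operations Research **52** (2004), 35–53.

[BTN00] A. Ben-Tal and A. Nemirovski, *Robust solutions of linear programming problems contaminated with uncertain data*, Mathematical Programming **88** (2000), 411–424.

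[DNPR10] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, *Differential privacy under continual observation*, Proc. 42nd ACM STOC, 2010, 715–724.

[DP15] C. Daskalakis and C. Papadimitriou, *Sparse covers for sums of indicators*, Probab. Theory Related Fields **162** (2015), 679–705.

[Ess66] C.-G. Esseen, *On the Kolmogorov–Rogozin inequality for the concentration function*, Z. Wahrsch. Verw. Gebiete **5** (1966), 210–216.

[FGL15] X. Fan, I. Grama, and Q. Liu, *Sharp large deviation results for sums of independent random variables*, Science China Mathematics **58** (2015), 1939–1958.

[KBP15] S.-C. Kang, T. S. Brisimi, and I. Ch. Paschalidis, *Distribution-dependent robust linear optimization with applications to inventory control*, Annals of Operations Research **231** (2015), 229–263.

[KS66] S. Karlin and W. J. Studden, *Tchebycheff systems: With applications in analysis and statistics*, Interscience, 1966.

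[KV17] W. Kong and G. Valiant, *Spectrum estimation from samples*, Annals of Statistics **45** (2017), 2218–2247.

[Lig20] B. Light, *Concentration inequalities using higher moments information*, arXiv:2006.05130.

[NS06] A. Nemirovski and A. Shapiro, *Convex approximations of chance constrained programs*, SIAM Journal on Optimization **17** (2006), 969–996.

[Rio09] E. Rio, *Upper bounds for minimal distances in the central limit theorem*, Ann. Inst. H. Poincaré Probab. Statist. **45** (2009), 802–817.

[Sak84] A. I. Sakhanenko, *Rate of convergence in the invariance principle for variables with exponential moments that are not identically distributed*, Trudy Inst. Mat. (Novosibirsk) **3** (1984), 4–49.

[She10] I. G. Shevtsova, *An improvement of convergence rate estimates in the Lyapunov theorem*, Doklady Mathematics **82** (2010), 862–864.

[Soy73] A. L. Soyster, *Convex programming with set-inclusive constraints and applications to inexact linear programming*, Operations Research **21** (1973), 1154–1157.

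[Tal95] M. Talagrand, *The missing factor in Hoeffding's inequalities*, Ann. Inst. H. Poincaré Probab. Statist. **31** (1995), 689–702.

[Vil03] C. Villani, *Topics in optimal transportation*, American Mathematical Society, 2003.

[Zai87] A. Yu. Zaitsev, *On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions*, Probab. Theory Related Fields **74** (1987), 535–566.

[ZS13] A. M. Zubkov and A. A. Serov, *A complete proof of universal inequalities for the distribution function of the binomial law*, Theory Probab. Appl. **57** (2013), 539–544.
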